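\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{\bf Diverse Memory Replaces Compensation\\ in Non-Stationary Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-armed bandits with changing rewards in which myopic agents are never paid. A vanishing fraction of the agents choose at random. All others pull the arm with the best average of recent reviews, using a memory drawn at random for each arm. We show that sliding windows whose lengths follow a square-root law give the minimax regret $\tilde O(\sqrt{KT}+(KV)^{1/3}T^{2/3})$ for $K$ arms and variation budget $V$. Discounted averages cannot do this. Over all distributions of discount factors, the best regret is $T^{13/21+o(1)}$ in stationary environments and $T^{21/29+o(1)}$ under a constant budget. With a bounded number of distinct memories, the exponents are $2/3$ and $3/4$. All these rates are determined by persistence exponents. For discounting, the relevant one governs the probability that a random polynomial has no root in $[0,1]$.
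\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a decision maker repeatedly pulls one of $K$ arms and learns only about the arm pulled. On a review platform the pulls are made by customers (the agents), who buy whatever has the best rating. The platform (the principal) also cares about future customers, so it wants poorly rated products to be tried again. Greedy agents who average the whole history do not do this, and their regret is linear in the horizon $T$ \cite{bhss}.

The standard remedy is to pay them \cite{fkkk,wh}, although payment can inflate their reviews \cite{liu}. Chakraborty and Chen \cite{cc} took this model to environments in which quality changes. They make the ratings forget, through a sliding window, a discount factor or restarts, and they pay the agents to follow a bandit algorithm. They state sublinear bounds on regret and compensation, including regret $\tilde O((KV)^{1/3}T^{2/3})$ under a variation budget $V$. Their windows and discounts have the same regret exponent.

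In that model, forgetting handles the change and money handles the exploration. But forgetting affects exploration too. An agent who reads the last ten reviews of a product may like it when an agent who reads the last thousand does not. This raises a question: \textit{Can forgetting do the work of compensation, and does it matter how the agents forget?}

\medskip\noindent\textbf{Contributions.}
The answer to both parts is yes. We consider unpaid agents who rate each arm with an independently drawn memory and pull the best-rated arm, together with a small fraction who ignore the ratings. The memories are drawn without regard to the history. Table~\ref{tab} gives the best regret exponent for three kinds of memory.

Random sliding windows attain the minimax regret in $K$, $V$ and $T$ simultaneously, up to logarithms (Theorem~\ref{t:win}). No scheme of payments can therefore improve on them by more than a polylogarithmic factor in the worst case. Every mixture of discount factors is polynomially worse (Theorem~\ref{t:disc}), and a bounded number of memories is worse again (Theorem~\ref{t:few}). In the stationary case, the optimal distribution of window lengths is essentially unique (Theorem~\ref{t:uniq}).

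\begin{table}[h]
\centering
\caption{Optimal regret of unpaid agents, up to $T^{o(1)}$. Each entry is both an upper and a lower bound.}\label{tab}
\smallskip
\begin{tabular}{@{}lcccc@{}}
\toprule
Memories & Theorem & $\kappa$ & Stationary & Constant budget\\
\midrule
Boundedly many & \ref{t:few} & $0$ & $T^{2/3}$ & $T^{3/4}$\\
Any mixture of discounts & \ref{t:disc} & $3/16$ & $T^{13/21}$ & $T^{21/29}$\\
Any mixture of windows & \ref{t:win} & $1/2$ & $T^{1/2}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

The intuition is as follows. An arm that is better by $N^{-1/2}$ needs about $N$ reviews to establish itself. Along the way it passes through \emph{traps}, states in which it looks worse under every available memory. The fraction of such states is $N^{-\kappa}$, where $\kappa$ is a persistence exponent. For windows, a trap is a random walk that stays negative. For discounts, it is a random polynomial that is negative on $[0,1]$. Only an agent who ignores the ratings can release a trap, and the fraction of such agents must not exceed the target regret per round, $N^{-1/2}$. The arm therefore needs $N^{3/2-\kappa}$ rounds. Setting this equal to $T$, or to the time $T/\sqrt N$ between changes, gives the exponents
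\begin{equation}\label{e:exp}
\frac{2-2\kappa}{3-2\kappa}\quad\text{(stationary)},\qquad
\frac{3-2\kappa}{4-2\kappa}\quad\text{(constant budget)}.
\end{equation}

\medskip\noindent\textbf{Related Work.}
Window and discount versions of UCB were analyzed in \cite{gm}, and the variation budget is from \cite{bgz}. Among mechanisms without payments, the closest is that of Immorlica et al.\ \cite{imsw}. They obtain $\tilde O(\sqrt T)$ regret for a constant number of stationary arms by showing agents carefully structured subhistories. Their agent model is more general than ours, in which agents take averages at face value. Ramalingam et al.\ \cite{rbr} treat changing rewards, with approximately incentive-compatible recommendations to agents who are unsure when they arrive. Diversity of \emph{contexts} is also known to help greedy play \cite{kannan}.

As a bandit algorithm, our dynamics are closest to subsampling \cite{besa}, and especially to the last-block method of Baudry et al.\ \cite{brc}. That method chooses sample sizes adaptively, and the guarantees in \cite{brc} are gap-dependent and concern exponential families. The persistence of bad impressions is known as the hot stove effect \cite{dm01}, and was studied for newest-first reviews by Baek et al.\ \cite{bdl}. The square-root law is reminiscent of the multi-scale sampling schedule in \cite{ago}.

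Our proofs borrow two ideas. Inequality \eqref{e:ag} adapts the Thompson sampling argument of Agrawal and Goyal \cite{ag}. The Gaussian approximation of random polynomials follows Dembo et al.\ \cite{dpsz}. The value $3/16$ is due to \cite{ps,ftz}. To our knowledge, its connection to regret is new.

Section~\ref{s:pre} gives the model and the probabilistic results we cite. Section~\ref{s:main} states the theorems, and Section~\ref{s:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Non-stationary MAB Problem}
There are $K\ge2$ arms and $T\ge K$ rounds. Pulling arm $a$ in round $t$ gives an independent reward with law $F_{t,a}$ on $[0,1]$ and mean $\mu_t(a)$. The laws are fixed in advance. With $\mu_t^*=\max_a\mu_t(a)$ and $a_t$ the arm pulled, the regret is
\[
R_T=\E\sum_{t=1}^T\big(\mu_t^*-\mu_t(a_t)\big).
\]
An environment has \emph{budget} $V$ if
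\[
\sum_{t<T}\max_a W_1(F_{t,a},F_{t+1,a})\le V,\qquad
W_1(F,F')=\int_0^1|F^{-1}(u)-F'^{-1}(u)|\,du .
\]
Budget $0$ means stationarity. When successive laws are stochastically ordered, as for Bernoulli rewards or a fixed noise added to a moving mean, this is exactly the budget on means used in \cite{bgz,cc}. General rewards with a budget on means reduce to the Bernoulli case if each agent reports $1$ with probability equal to her reward, and $0$ otherwise.

Every algorithm has worst-case regret $\Omega(\sqrt{KT})$ for $V=0$ \cite{acfs}, and $\Omega((KV)^{1/3}T^{2/3})$ for $1/K\le V\le T/K$ \cite{bgz}. Both bounds use Bernoulli rewards.

\subsection{Agents with Random Memory}
A \emph{memory} is a sequence $w=(w_i)_{i\ge0}$ of one of two kinds. A \emph{window} has $w_i=\one(i<n)$ with $n\in\{1,2,\dots,\infty\}$. A \emph{discount} has $w_i=\gamma^i$ with $\gamma\in[0,1]$ and $w_0=1$. The \emph{length} of a memory is $\ell=\ell(w)=\sum_iw_i$, which equals $n$ or $1/(1-\gamma)$.

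Each reward is published as a review. An arm with reviews $X_1,\dots,X_j$ has the \emph{rating}
\[
\frac1{s_j}\sum_{i<j}w_iX_{j-i},\qquad\text{where } s_j=\sum_{i<j}w_i .
\]
Thus the age of a review is its position in that arm's newest-first list. In \cite{gm,cc}, age is counted in rounds instead.

A \emph{population} is a pair $(\pi,q)$, where $\pi\in[0,1]$ and $q$ is a distribution over memories. It may depend on $K$, $T$ and $V$. Algorithm~\ref{alg} gives its behavior. One can view $q$ as a description of how far customers scroll, or as a display rule chosen by the platform.

\begin{algorithm}[h]
\caption{Unpaid agents with random memory}\label{alg}
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,K$, each arm is pulled once.
\FOR{$t=K+1,\dots,T$}
\STATE With probability $\pi$, the agent is \emph{inattentive} and pulls a uniformly random arm.
\STATE Otherwise she is a \emph{reader}. She draws $w^{t,a}\sim q$ independently for each arm $a$, rates arm $a$ with $w^{t,a}$, and pulls an arm of highest rating.
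\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Persistence and Gaussian Approximation}
We use the following published results.

\emph{Sparre Andersen's identity} \cite[Ch.~XII]{feller}. Let $Z_n$ be a random walk with i.i.d.\ steps and $Z_0=0$, and let $O_t=\#\{1\le n\le t:Z_n>0\}$. For $y,z\in(0,1)$,
\begin{equation}\label{e:sa}
(1-z)\sum_{t\ge0}z^t\,\E y^{O_t}=\exp\Big(-\sum_{n\ge1}\frac{z^n(1-y^n)}{n}\PP(Z_n>0)\Big).
\end{equation}

\emph{Random polynomials.} Let $G_0,G_1,\dots$ be i.i.d.\ standard normal. With $\gamma=\tanh(u/2)$, the process $g(u)=\sqrt{1-\gamma^2}\sum_{i\ge0}\gamma^iG_i$ is stationary, with correlation $\operatorname{sech}((u-u')/2)$. By \cite[Lemma~1.1 and Theorem~1.3]{dm}, there is a constant $b$ such that, for every choice of levels $c_S\to0$ as $S\to\infty$,
\begin{equation}\label{e:dm}
\PP\Big(\sup_{[0,S]}g\le c_S\Big)=e^{-(b+o(1))S},\qquad
\PP\Big(\sum_{i<j}\gamma^iG_i<0\ \ \forall\gamma\in[0,1]\Big)=j^{-b+o(1)}.
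\end{equation}
By \cite{ftz}, the series $\sum_i\gamma^iG_i$ has no root in $[-1+2\epsilon,1-2\epsilon]$ with probability $\epsilon^{3/8+o(1)}$. This interval has length $2\log(1/\epsilon)+o(1)$ in the variable $u$, so $b=3/16$.

\emph{Sakhanenko's theorem} (see \cite{zaitsev}), in the special case we need. Let $\xi_i$ be i.i.d.\ and centered, with $|\xi_i|\le1$ and variance $v$. They can be coupled with i.i.d.\ standard normals $G_i$ so that, for an absolute constant $c>0$,
\begin{equation}\label{e:sak}
\E\exp\Big(c\max_{n\le N}\Big|\sum_{i<n}(\xi_i-\sqrt v\,G_i)\Big|\Big)\le1+N.
\end{equation}

\section{Exploration without Compensation}\label{s:main}

\subsection{Sliding Windows}
\begin{definition}
For an integer $m\ge1$, the \emph{square-root population with cap $m$} has $\pi=m^{-1/2}$ and
\[
q(\ell\le x)=\frac1K\sqrt{\frac xm}\qquad(1\le x<m),
\]
with all remaining mass on length $m$. In the window version, $x$ ranges over integers. In the discount version, it ranges over reals.
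\end{definition}

\begin{theorem}[Windows Are Minimax Optimal]\label{t:win}
Let $0\le V\le T/K$ and $m=\lfloor\min\{T/K,(T/(KV))^{2/3}\}\rfloor$. In every environment with budget $V$, the square-root population of windows with cap $m$ satisfies
\[
R_T\le C(\log T)^4\Big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{remark}\label{r:drift}
Some inattention is necessary. If $\pi=0$, an arm whose first review is $0$ never again beats an arm that always pays $1/2$. If no agent is inattentive, the principal can buy these rounds at expected cost at most $\pi T=O(\sqrt{KT}+(KV)^{1/3}T^{2/3})$. Theorem~\ref{t:win} then remains true even if the paid reviews drift upward arbitrarily within $[0,1]$.
\end{remark}

\subsection{Discounts and Boundedly Many Memories}
The \emph{optimal regret} of a class of populations is the infimum, over that class, of the supremum of $R_T$ over environments with budget $V$. In the remaining theorems, $K\ge2$ and $V$ are fixed and $T\to\infty$.

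\begin{theorem}[Exact Exponents for Discounts]\label{t:disc}
The optimal regret of populations that use only discounts is $T^{13/21+o(1)}$ if $V=0$, and $T^{21/29+o(1)}$ if $V>0$.
\end{theorem}

\begin{theorem}[Exact Exponents for Few Memories]\label{t:few}
Fix $k\ge1$. The optimal regret of populations that use at most $k$ distinct memories is $T^{2/3+o(1)}$ if $V=0$, and $T^{3/4+o(1)}$ if $V>0$.
\end{theorem}

For $k=1$, Algorithm~\ref{alg} is $\epsilon$-greedy, for which the stationary exponent $2/3$ is familiar. Since $\pi$ is unrestricted in Theorem~\ref{t:few}, the inattentive agents alone do not explain Theorem~\ref{t:win}.

\subsection{Necessity of the Square-Root Law}
\begin{theorem}[Uniqueness]\label{t:uniq}
Suppose a sequence of window populations has worst-case stationary regret $T^{1/2+o(1)}$. Then for each fixed $x\in(0,1)$ and $N=\lfloor T^x\rfloor$,
\[
\pi+q(\ell\le N)=\sqrt{N/T}\cdot T^{o(1)}.
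\]
\end{theorem}

\begin{remark}
The proofs of Theorem~\ref{t:uniq} and of the lower bounds in Theorems~\ref{t:disc} and~\ref{t:few} do not use independence across arms. These statements also hold when each agent applies one random memory to all arms.
\end{remark}

\section{Conclusion}\label{s:con}
Unpaid greedy agents can learn a changing environment at the minimax rate when their memories are suitably diverse. Windows achieve this and discounts do not, and the loss is determined by a persistence exponent.

Our upper bounds use memories that are independent across arms, and a cap tuned to $K$, $T$ and $V$. Whether one memory per agent suffices remains open. Our lower bounds do not cover forgetting in calendar time. Finally, an environment with $\beta_T$ breakpoints is covered only through $V\le\beta_T$, which does not give the optimal rate for that smaller class.

\section{Appendix}

Throughout, $C$ denotes an absolute constant that may change from line to line, $L=\lceil4\log T\rceil$, and $\eta=\pi/K$.

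Every memory of finite length satisfies $\ell\ge s_j\ge\ell(1-e^{-j/\ell})$, and $s_j=j$ when $\ell=\infty$. Hence
\begin{equation}\label{e:ker}
s_j\ge\tfrac12\min(j,\ell),\qquad 1-s_d/s_j\le e^{-d/\ell}\quad(d\le j).
\end{equation}
Since $w$ is nonincreasing and $w_0=1$, summation by parts gives
\begin{equation}\label{e:abel}
\sum_{i<j}w_iy_i=\sum_{n=1}^jc_n\sum_{i<n}y_i,\qquad c_n\ge0,\quad\sum_nc_n=1,\quad\sum_nnc_n=s_j .
\end{equation}
In particular, if $|\sum_{i<n}y_i|\le\sqrt{nL}$ for all $n\le j$, then $|\sum_{i<j}w_iy_i|\le\sqrt{s_jL}$ by Jensen's inequality.

\subsection{Material Common to the Upper Bounds}

Call a population \emph{regular with cap $m$} if $\pi=m^{-1/2}$, all lengths are at most $m$, and $q(\ell\le x)\le\eta\sqrt x$ for $1\le x<m$. The square-root populations are regular. So is a single memory of length $m$ with $\pi=m^{-1/2}$.

For i.i.d.\ variables $Y_0,Y_1,\ldots\in[0,1]$ and a level $\theta\ge0$, put
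\[
P_j=q\Big\{w:\sum_{i<j}w_iY_i>\theta\,\ell(w)\Big\}.
\]
This is the mass of memories that rate an arm above $\theta$ when its last $j$ reviews are $Y_0,\dots,Y_{j-1}$ and are preceded by infinitely many zeros. It is nondecreasing in $j$. Define the \emph{escape time}
\[
\cE(N)=\sup\ \sum_{j=0}^{N-1}\E\frac1{\eta+P_j},
\]
where the supremum is over all laws of $Y_0$ and all $\theta\ge0$ with $\E Y_0-\theta\ge N^{-1/2}$. The next lemma reduces regret to this one-arm quantity.

\begin{lemma}\label{l:red}
Consider a regular population with cap $m\le T/K$. Suppose $\cE(N)\le\Lambda N^{1-\kappa}/\eta$ for all $N\le m$, where $\Lambda\ge1$ and $0\le\kappa\le1/2$. Then under budget $V$,
\[
R_T\le CL^2\Big(T/\sqrt m+\Lambda Km^{1-\kappa}+\Lambda KVm^{3/2-\kappa}\Big).
\]
\end{lemma}

\begin{proof}
Note that $K\le\sqrt{KT}\le T/\sqrt m$ and $\eta\ge1/T$. The initial and inattentive rounds cost at most $2T/\sqrt m$. In a reader's round, let $M_t$ be the highest rating. The regret of that round is at most $(M_t-\mu_t(a_t))^++(\mu_t^*-M_t)^+$. We bound the two terms in turn.

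\emph{Step 1: the chosen arm is not much overrated.}
By the Azuma--Hoeffding inequality, with probability at least $1-2T^3e^{-2L}$, the rewards of any $n$ consecutive pulls of any arm sum to within $\sqrt{nL}$ of the sum of their means. The complementary event costs at most $1$.

Fix an arm, and let $\bar\mu_i$ be its mean at its $i$th pull. Suppose its $(j+1)$st pull is made by a reader who rates it with a memory of length $\ell$. By \eqref{e:ker} and \eqref{e:abel},
\[
M_t-\bar\mu_{j+1}\le\sqrt{2L/j}+\sqrt{2L/\ell}+\sum_{i\le j}|\bar\mu_i-\bar\mu_{i+1}|\,e^{-(j-i)/m}.
\]
Over all arms and pulls, the first terms sum to at most $C\sqrt{LKT}$ and the last terms to at most $2KmV$. For the middle terms, a dyadic split of the lengths below $m$ gives
\[
\E\max_a\ell(w^{t,a})^{-1/2}\le m^{-1/2}+CK\eta L\le CL/\sqrt m .
\]
So $\E\sum_t(M_t-\mu_t(a_t))^+\le CL^{3/2}T/\sqrt m+2KmV$.

\emph{Step 2: comparison with i.i.d.\ reviews.}
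Let $\epsilon_0=8\sqrt{L/m}$. Let $D(\epsilon)$ be the expected number of readers' rounds with $M_t\le\mu_t^*-\epsilon$. We may assume $\epsilon_0<1$, since otherwise the lemma is trivial. Then
\begin{equation}\label{e:int}
\E\sum_t(\mu_t^*-M_t)^+\le\epsilon_0T+\int_{\epsilon_0}^1D(\epsilon)\,d\epsilon .
\end{equation}
Fix $\epsilon\in[\epsilon_0,1]$ and put $n_\epsilon=\lceil32L/\epsilon^2\rceil<m$. Cut the horizon, from left to right, into maximal blocks of internal variation at most $\epsilon/2$. At most $2V/\epsilon$ blocks follow the first.

Fix a block $I$, and choose $(t^*,a)$ to maximize $\mu_t(a)$ over $t\in I$ and all arms. Generate the reward of round $t$ as $F_{t,a_t}^{-1}(U_t)$, with $U_t$ a fresh uniform variable. Put $\psi(u)=\min_{t\in I}F_{t,a}^{-1}(u)$. The values $\psi(U_t)$ at the successive pulls of $a$ in $I$, extended by independent copies, form an i.i.d.\ sequence $\tilde Y_1,\tilde Y_2,\dots$. These values are lower bounds on the corresponding reviews. By the definition of $W_1$, we have $\E\tilde Y_1\ge\mu_{t^*}(a)-\epsilon/2$.

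Let $\theta=\E\tilde Y_1-\epsilon/2$. Then $\theta\ge\mu_t^*-\epsilon$ on $I$, so it suffices to count readers' rounds with $M_t\le\theta$. There are none if $\theta<0$, so assume $\theta\ge0$.

\emph{Step 3: counting these rounds.}
Condition on the history before round $t>K$. Let $p_t$ be the probability that a reader rates $a$ above $\theta$. Let $z_t$ be the probability that she rates every other arm at most $\theta$. By independence across arms,
\[
\PP(a_t=a)\ge\eta+(1-\pi)p_tz_t\ge(\eta+p_t)(1-\pi)z_t .
\]
Therefore
\begin{equation}\label{e:ag}
\PP(\text{reader and }M_t\le\theta)=(1-\pi)(1-p_t)z_t\le\frac{1-p_t}{\eta+p_t}\,\PP(a_t=a).
\end{equation}
Let $\phi_j$ be the value of $(1-p_t)/(\eta+p_t)$ at the $(j+1)$st pull of $a$ in $I$. Set $\phi_j=0$ if that pull does not occur or is an initial round. By \eqref{e:ag}, the expected count in $I$ is at most $\sum_{j<|I|}\E\phi_j$.

After $j$ pulls in $I$, the rating of $a$ is at least $\ell^{-1}\sum_{i<j}w_i\tilde Y_{j-i}$. Reversing the order of $\tilde Y_1,\dots,\tilde Y_j$ gives $\E\phi_j\le\E[1/(\eta+P_j)]$. Let $j_0=n_\epsilon$ in the first block and $j_0=mL$ in the others. We have $\epsilon/2\ge n_\epsilon^{-1/2}\ge m^{-1/2}$, and $P_j$ is nondecreasing. So the terms with $j<j_0$ sum to at most $\cE(n_\epsilon)$ in the first block, and to at most $L\cE(m)$ in any other.

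Now let $j\ge j_0$. By Hoeffding's inequality, \eqref{e:ker} and \eqref{e:abel}, with probability at least $1-2Te^{-2L}$ every memory with $\ell\ge n_\epsilon$ satisfies
\[
\sum_{i<j}w_i\tilde Y_{j-i}\ge s_j\big(\theta+\epsilon/2-\sqrt{L/s_j}\big)\ge s_j(\theta+\epsilon/4).
\]
Such a memory rates $a$ above $\theta$. In the first block this is because there are no older reviews. In the others it is because $s_j/\ell\ge1-e^{-L}$ and $e^{-L}<\epsilon/4$. On this event $1-p_t\le\eta\sqrt{n_\epsilon}\le1/2$. Hence
\[
\E\phi_j\le2\eta\sqrt{n_\epsilon}+2Te^{-2L}/\eta\le3\eta\sqrt{n_\epsilon}.
\]

Sum over the blocks, and use $n_\epsilon^{1-\kappa}\le\sqrt{n_\epsilon}\,m^{1/2-\kappa}$ and $1/\eta=K\sqrt m$. This gives
\[
D(\epsilon)\le\big(\Lambda Km^{1-\kappa}+3\eta T\big)\sqrt{n_\epsilon}+\frac{2VL}{\epsilon}\,\Lambda Km^{3/2-\kappa}.
\]
Finally, $\sqrt{n_\epsilon}\le C\sqrt L/\epsilon$ and $\int_{\epsilon_0}^1d\epsilon/\epsilon\le L$. Substituting in \eqref{e:int} and adding Step~1 proves the lemma.
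\end{proof}

\subsection{Material for Theorem \ref{t:win}}

Fix $Y_i$ and $\theta$ as in the definition of $\cE(N)$. Write $\Delta=\E Y_0-\theta\ge N^{-1/2}$ and $v=\operatorname{Var}Y_0\le1$. Let $Z_n=\sum_{i<n}(Y_i-\theta)$, and let $\rho_i$ be the $i$th index $n$ with $Z_n>0$. We need bounds that are uniform in the law of $Y_0$, including skewed laws of small variance.

\begin{lemma}\label{l:rho}
For all integers $i,t\ge1$:
(a) $\E\rho_i\le i+(1+2\sqrt{vi})\sqrt N$;
(b) if $vi\ge1$, then $\PP(\rho_i>t)\le C\sqrt{i/t}$.
\end{lemma}

\begin{proof}
(a) The steps are at most $1$, so $\Delta\,\E[\rho_i\wedge t]=\E Z_{\rho_i\wedge t}\le i$. Thus $\E\rho_i<\infty$, and Wald's identity gives $\Delta\,\E\rho_i=\E Z_{\rho_i}$.

The increments $\zeta_r=Z_{\rho_r+1}-Z_{\rho_r}$ are i.i.d.\ copies of a step. Also $Z_{\rho_1}\le1$ and $Z_{\rho_{r+1}}\le\max(1,Z_{\rho_r}+\zeta_r)$. Therefore
\[
Z_{\rho_i}\le1+\max_{0\le n<i}(\zeta_{i-n}+\dots+\zeta_{i-1}).
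\]
By Doob's $L^2$ inequality, the right side has expectation at most $1+\Delta i+2\sqrt{vi}$. Divide by $\Delta$.

(b) Take $z=e^{-1/t}$ and $y=e^{-1/i}$ in \eqref{e:sa}. The left side is at least $(1-z^{t+1})y^i\,\PP(O_t<i)\ge\PP(\rho_i>t)/5$. A step has third absolute central moment at most $v$, so the Berry--Esseen theorem gives $\PP(Z_n>0)\ge\frac12-(vn)^{-1/2}$. The right side of \eqref{e:sa} is therefore at most
\[
\sqrt{\frac{1-z}{1-yz}}\ \exp\Big(\frac1{\sqrt v}\sum_{n\ge1}\frac{\min(1,n/i)}{n^{3/2}}\Big)\le\sqrt{\frac{2i}t}\,\exp\Big(\frac4{\sqrt{vi}}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:win}
For the square-root population of windows, $\cE(N)\le C\sqrt N\log^2(2N)/\eta$ for all $N\le m$.
\end{lemma}

\begin{proof}
A window of length $n<m$ has mass at least $\eta/(2\sqrt n)$. So for $j<N$,
\[
P_j\ge\eta A_j/2,\qquad\text{where }A_j=\sum_{n=1}^jn^{-1/2}\one(Z_n>0).
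\]
Let $x$ range over the powers of two in $[1,2\sqrt N]$, and put $n_x=\#\{j<N:A_j<x\}$. Then
\[
\sum_{j<N}\frac1{1+A_j}\le\sqrt N+\sum_x\frac{2n_x}{x}.
\]
It thus suffices to prove $\E n_x\le Cx\sqrt N\log(2N)$.

Let $i$ run through $x^2,2x^2,4x^2,\dots$, and stop at the first $i$ for which $\rho_i\le i^2/x^2$ or $i\ge N$. In the first case $A_{\rho_i}\ge i/\sqrt{\rho_i}\ge x$. In the second, $\rho_i\ge N$. Either way $n_x\le\rho_i$, so
\[
n_x\le\rho_{x^2}+\sum_{i<N}(\rho_{2i}-\rho_i)\one(\rho_i>i^2/x^2),
\]
where the sum is over this sequence of $i$. The walk is positive at time $\rho_i$. Given the past, $\rho_{2i}-\rho_i$ therefore has expectation at most $\E\rho_i$. Put $r_i=\PP(\rho_i>i^2/x^2)$. By Lemma~\ref{l:rho}(a),
\[
\E n_x\le5x\sqrt N+\sum_{i<N}r_i\big(i+\sqrt N+2\sqrt{viN}\big).
\]
For $i<N$ we have $\E\rho_i\le4\sqrt{iN}$, so Markov's inequality gives $r_i\,i\le4x^2\sqrt{N/i}\le4x\sqrt N$. Also $r_i\sqrt{vi}\le Cx$. This is trivial when $vi<1$, and otherwise Lemma~\ref{l:rho}(b) gives $r_i\le Cx/\sqrt i$. Each of the $O(\log(2N))$ summands is thus at most $Cx\sqrt N$.
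\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:win} and Remark~\ref{r:drift}]
Lemma~\ref{l:red} applies with $\kappa=1/2$ and $\Lambda=CL^2$. It gives $R_T\le CL^4(T/\sqrt m+K\sqrt m+KVm)$. Substituting $m$ proves the theorem.

For the remark, Steps 2 and 3 of Lemma~\ref{l:red} use only lower bounds on the reviews, so inflation does not affect them. A review of age $i$ has relative weight $w_i/s_j\le1/(i+1)$. Each inflated review therefore adds at most $1+\log T$ to the total in Step~1. The expected number of such reviews is at most $K+\pi T$.
\end{proof}

\subsection{Material for Theorems \ref{t:disc} and \ref{t:few}: Upper Bounds}

We index discounts by their length, so that $\gamma=1-1/\ell$, and write $f(\ell)=\sum_{i\ge0}\gamma^iG_i$. Fix $\delta\in(0,1/16)$ and put $\alpha=3/16-\delta$. There are $c_\delta>0$ and $C_\delta\ge1$ such that, for all $1\le\ell_1\le\ell_2$,
\begin{equation}\label{e:pers}
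\PP\big(f(\ell)\le c_\delta\sqrt\ell\ \text{ for all }\ell\in[\ell_1,\ell_2]\big)\le C_\delta(\ell_1/\ell_2)^\alpha .
\end{equation}
To see this, note that some fixed $c>0$ satisfies $\PP(\sup_{[0,S]}g\le c)\le e^{-\alpha S}$ for all large $S$. Otherwise a diagonal choice of $c_S\to0$ would contradict \eqref{e:dm}. Now use stationarity in $u=\log(2\ell-1)$, together with $\operatorname{Var}f(\ell)\ge\ell/2$.

\begin{lemma}\label{l:disc}
For the square-root population of discounts, $\cE(N)\le C_\delta N^{13/16+3\delta}/\eta$ for all $N\le m$.
\end{lemma}

\begin{proof}
Since $\cE(N)\le N/\eta$, we may take $N$ large in terms of $\delta$. Let $\lambda=\log N$, and let $\Delta$ and $v$ be as before. Call $\ell\in[1,N]$ \emph{high at $j$} if $\sum_{i<j}\gamma^iY_i>\theta\ell$. Then $P_j\ge\eta A_j$, where now
\[
A_j=\int_1^N\one(\ell\text{ is high at }j)\,\frac{d\ell}{2\sqrt\ell}.
\]
We bound $\sum_{j<N}\E[1/(1+A_j)]$.

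By \eqref{e:sak} and a Gaussian union bound, there is an event $\mathcal H$ of probability at least $1-2/N$ on which
\[
\max_{n\le N}\Big|\sum_{i<n}(Y_i-\E Y_0-\sqrt v\,G_i)\Big|\le C\lambda,\qquad
\Big|\sum_{i<n}G_i\Big|\le\sqrt n\log(Nn)\ \text{ for all }n.
\]
Its complement contributes at most $2$ to the sum, so we work on $\mathcal H$. From the identity $f(\ell)=\ell^{-1}\sum_{n\ge1}\gamma^{n-1}\sum_{i<n}G_i$ and its termwise derivative,
\begin{equation}\label{e:reg}
|f(\ell)|\le C\lambda\sqrt\ell,\qquad|f'(\ell)|\le C\lambda/\sqrt\ell\qquad(1\le\ell\le N).
\end{equation}
If $\ell\le j/\lambda^2$, then $\gamma^j\le e^{-\lambda^2}$. The terms with $i\ge j$ then contribute at most $1$ in absolute value to $f(\ell)$, and to $\ell=\sum_i\gamma^i$. With \eqref{e:abel}, this gives
\begin{equation}\label{e:app}
\sum_{i<j}\gamma^iY_i-\theta\ell\ \ge\ \ell/\sqrt N+\sqrt v\,f(\ell)-C\lambda\qquad(1\le\ell\le j/\lambda^2).
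\end{equation}

\emph{Large $j$.} Let $j_1=N^\delta(vN+\sqrt N)$. For $j\ge j_1$, \eqref{e:reg} and \eqref{e:app} show that every $\ell\in[j/(2\lambda^2),j/\lambda^2]$ is high. Hence $A_j\ge\sqrt j/(4\lambda)$, and these indices contribute at most $C\lambda\sqrt N$. If $v\le N^{-1/2}$, at most $2N^{1/2+\delta}+1$ indices remain, and we are done. So assume $v>N^{-1/2}$, which gives $j_1\le2vN^{1+\delta}$.

\emph{Small $j$.} For $x\ge1$ and $j\ge1$, put $\ell_1=N^\delta x^2/v$ and $\ell_2=j/(2\lambda^2)$. Suppose $f(\ell_0)>c_\delta\sqrt{\ell_0}$ for some $\ell_0\in[\ell_1,\ell_2]$. By \eqref{e:reg}, $f\ge c_\delta\sqrt{\ell_0}/2$ on $[\ell_0,(1+\lambda^{-2})\ell_0]$. On this interval $\sqrt v f\ge c_\delta N^{\delta/2}/2$, so by \eqref{e:app} the whole interval is high. Thus $A_j\ge\sqrt{\ell_0}/(3\lambda^2)>x$. By \eqref{e:pers},
\[
\PP(A_j\le x,\ \mathcal H)\le C_\delta(\ell_1/\ell_2)^\alpha\le C_\delta N^\delta x^{2\alpha}(vj)^{-\alpha}.
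\]
The bound is trivially true when $\ell_1>\ell_2$. Since $2\alpha<1$, summing over dyadic $x$ gives $\E[\one_{\mathcal H}/(1+A_j)]\le C_\delta N^\delta(vj)^{-\alpha}$. The indices $j<j_1$ therefore contribute at most
\[
1+C_\delta N^\delta v^{1-2\alpha}N^{(1+\delta)(1-\alpha)}\le C_\delta N^{13/16+3\delta}.\qedhere
\]
\end{proof}

For discounts, apply Lemma~\ref{l:red} with $\kappa=3/16$ and $\Lambda=C_\delta T^{3\delta}$, where $\delta$ is arbitrarily small. For a single memory of length $m$, the trivial bound $\cE(N)\le N/\eta$ lets us apply it with $\kappa=0$ and $\Lambda=1$. In both cases take $m=N_\kappa$, where
\begin{equation}\label{e:N}
N_\kappa=\lfloor T^{2/(3-2\kappa)}\rfloor\ \text{ if }V=0,\qquad N_\kappa=\lfloor T^{1/(2-\kappa)}\rfloor\ \text{ if }V>0 .
\end{equation}
For large $T$ we have $m\le T/K$, and the regret is at most $T^{1+o(1)}/\sqrt{N_\kappa}$. This gives the exponents in \eqref{e:exp}.

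\subsection{Material for Theorems \ref{t:disc} and \ref{t:few}: Lower Bounds}\label{a:low}

Let $\cW$ be either a set of at most $k$ memories, with $\kappa=0$, or the set of all discounts, with $\kappa=3/16$. Given i.i.d.\ standard normals $G_1,\dots,G_N$, call an integer $j\in(N/2,N]$ a \emph{trap} if
\[
\sum_{i<j}w_i\big(G_{j-i}+2/\sqrt N\big)<0\qquad\text{for all }w\in\cW.
\]

\begin{lemma}\label{l:trap}
With probability at least $N^{-o(1)}$, there are at least $N^{1-\kappa-o(1)}$ traps. For fixed $k$, the $o(1)$ terms do not depend on the choice of the $k$ memories.
\end{lemma}

\begin{proof}
The shift by $2/\sqrt N$ in each coordinate has Euclidean norm $2$. By the Cauchy--Schwarz inequality, an event of probability $p$ without the shift has probability at least $e^{-4}p^2$ with it. We may therefore drop the shift. Let $B_j$ be the resulting event that $j$ is a trap, and let $J$ be the number of traps.

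For $k$ memories, $B_j$ is an intersection of at most $k$ decreasing events of probability $1/2$. Harris's inequality gives $\PP(B_j)\ge2^{-k}$. Since $J\le N$, it follows that $\PP(J\ge2^{-k-2}N)\ge2^{-k-2}$.

For discounts, \eqref{e:dm} gives $\E J=N^{13/16+o(1)}$. To bound the second moment, let $\lambda=\log N$ and define, for $1\le d<j$,
\[
B_{j,d}=\Big\{\sum_{i<d}\gamma^iG_{j-i}\le1/N\ \text{ for all }1\le\ell\le d/\lambda^2\Big\}.
\]
In this range of $\ell$ we have $\gamma^d\le e^{-\lambda^2}$. So for large $N$, $B_j$ implies $B_{j,d}$ unless $\max_i|G_i|>N$, which has probability at most $N^{-2}$. In the same way, extending the sum to an infinite series with fresh normals changes it by at most $1/N$ throughout the range, except with probability $N^{-2}$. By \eqref{e:pers}, $\PP(B_{j,d})\le C_\delta(\lambda^2/d)^\alpha+N^{-2}$; this is trivial when $d<\lambda^2$.

The event $B_{j,d}$ is independent of $B_{j-d}$. Summing over pairs gives
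\[
\E J^2\le1+C_\delta\lambda N^{13/16+\delta}\,\E J .
\]
Since $\delta$ is arbitrary, the Paley--Zygmund inequality gives $\PP(J\ge\E J/2)\ge N^{-o(1)}$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Multiplying all rewards by a constant in $(0,1]$ does not change the comparisons made by readers. So it suffices to treat $V=0$ and $V=1$. Let $N=N_\kappa$ be as in \eqref{e:N}. Suppose that, for some $\delta>0$ and infinitely many $T$, a population supported on such a set $\cW$ has worst-case regret
\[
R\le T^{1-\delta}/\sqrt N .
\]
We derive a contradiction for large $T$.

\emph{Step 1: exceptional rounds are rare.}
If one arm always pays $1$ and the rest pay $0$, the regret is at least $\max(1,\pi T/4)$. Hence $R\ge1$ and $\pi\le4R/T\le1/2$.

When $V=1$, we also have $q(\ell>17R)\le16R/T$. To see this, let arm 1 pay $1$ up to round $T/2$ and $0$ afterwards, and let all other arms pay $1/2$. Fix $t>T/2$. With probability at least $1/2$, at most $4R$ suboptimal pulls precede round $t$. Arm 1 then has at least $17R$ reviews, of which at most $4R$ are zeros. By \eqref{e:ker}, every memory longer than $17R$ rates it at least $1-8/17>1/2$. So each such round costs at least $(1-\pi)q(\ell>17R)/4$ in expectation, and the claim follows.

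Call a round \emph{exceptional} if its agent is inattentive, or if $V=1$ and she rates arm 2 with a memory longer than $17R$. This depends only on that round's own draws, and has probability at most $20R/T$.

\emph{Step 2: the environment.}
Put $\sigma=1/\log T$ and $\Delta=\sigma/\sqrt N$. Arms $3,\dots,K$ pay $0$, and arm 2 has no noise. The $j$th pull of arm 1 returns its current mean plus the noise $\sigma G_j$ clipped to $[-1/4,1/4]$. Let $\mathcal G$ be the event that none of $G_1,\dots,G_T$ is clipped, and that any $n$ consecutive ones among them sum to at most $\sqrt n\log T$. Then $\PP(\mathcal G)\ge1-1/T$.

A \emph{test phase at level $\theta$} consists of $H$ rounds in which arm 2 pays $\theta$ and arm 1 has mean $\theta+\Delta$. For $V=0$, the whole horizon is one test phase, with $\theta=1/2$ and $H=T$.

For $V=1$, put $h=\log T/\sqrt N$, $S=\lfloor1/(8h)\rfloor$ and $H=\lfloor T/(2S)\rfloor$. There are $S$ stages, and stage $r$ has level $\theta=1/4+2rh$. A stage begins with a \emph{warm-up} of $H$ rounds, in which arm 2 pays $\theta$ and arm 1 has mean $\theta-h$. It ends with a test phase at level $\theta$. The laws do not change after the last stage. All rewards lie in $[0,1]$, and the variation is at most $4hS\le1$.

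In both cases $H=N^{3/2-\kappa}T^{o(1)}\ge2N$, and the test phases cover at least $T/4$ rounds.

\emph{Step 3: only exceptional rounds release a trap.}
Fix a test phase. Define its traps using the next $N$ unused normals, relabeled $G_1,\dots,G_N$. Assume that $\mathcal G$ holds. For $V=1$, assume also that arm 2 was pulled at least $H/2$ times in the warm-up.

Suppose arm 1 has been pulled exactly $j$ times in the phase, where $j$ is a trap. For $w\in\cW$, consider the weighted sum of the differences between the reviews of arm 1 and $\theta$. The $j$ new reviews contribute
\[
\sum_{i<j}w_i(\Delta+\sigma G_{j-i})<-\Delta s_j .
\]
Any older reviews had means at most $\theta-h$. So the last $n$ of them have differences summing to at most $\sqrt n-nh\le1/(4h)=\Delta N/4$. By summation by parts, the older reviews contribute at most $w_j\Delta N/4$. This is at most $\Delta s_j/2$, because $w_j\le s_j/j$ and $j>N/2$. The total weight is at most $T$, so every $w\in\cW$ rates arm 1 below $\theta-\Delta/(2T)$.

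Now take a round that is not exceptional. If $V=0$, arm 2 is rated $\theta$. If $V=1$, it is rated at least $\theta-e^{-H/(34R)}$ by \eqref{e:ker}, and $H/R\ge T^\delta$. Either way, arm 2 is rated above arm 1, so arm 1 is not pulled.

\emph{Step 4: the regret.}
The expected number of exceptional rounds in the phase is at most
\[
20RH/T\le N^{1-\kappa}T^{-\delta+o(1)}.
\]
With probability at least $1/2$, their number is at most twice this bound, independently of the traps. By Lemma~\ref{l:trap}, with probability at least $T^{-o(1)}$ the traps outnumber the exceptional rounds and $\mathcal G$ holds.

On this event there are two cases. If the warm-up assumption of Step~3 fails, the warm-up costs at least $hH/2\ge\Delta H/2$. Otherwise arm 1 cannot pass all the traps, so it is pulled at most $N$ times in the phase. The phase then costs at least $\Delta(H-N)\ge\Delta H/2$.

Summing over the test phases gives $R\ge T^{1-o(1)}\Delta=T^{1-o(1)}/\sqrt N$, a contradiction.
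\end{proof}

\subsection{Proof of Theorem \ref{t:uniq}}

Let $R=T^{1/2+o(1)}$ be the worst-case stationary regret, and put $Q=\pi+q(\ell\le N)$. Use the stationary environment of Section~\ref{a:low} with the present $N=\lfloor T^x\rfloor$, so that $\Delta=N^{-1/2}T^{-o(1)}$.

\emph{Lower bound on $Q$.}
Fix $0<\delta<(1-x)/2$. Treat the first $H=\lfloor T^{1/2+\delta}\sqrt N\rfloor$ rounds as a test phase. Now call a round exceptional if its agent is inattentive or rates arm 1 with a window of length at most $N$. While arm 1 has at most $N$ reviews, every other agent uses its full average. So Steps 3 and 4 above apply with the single memory $w\equiv1$.

If $Q\le T^{-2\delta}\sqrt{N/T}$, the expected number of exceptional rounds in the phase is at most $NT^{-\delta}$. Those steps then give $R\ge T^{-o(1)}\Delta H=T^{1/2+\delta-o(1)}$, which is false for large $T$.

\emph{Upper bound on $Q$.}
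As before, $\pi\le4R/T$. Since $R=o(\Delta T)$, with probability $1-o(1)$ arm 1 is pulled at least $T/2$ times before the last round.

Fix $n\le N\le j\le T/2$. The last $n$ of the first $j$ reviews of arm 1 average below $1/2$ with probability at least $\PP(G_1<-1)-o(1)$. So with probability at least $1/8$, this happens and another round follows the $j$th pull. In that round, a reader who rates arm 1 with window $n$ pulls a suboptimal arm.

Summing over $j$ and $n$ gives $R\ge\Delta T\,q(\ell\le N)/C$. Hence $Q\le\sqrt{N/T}\cdot T^{o(1)}$. \qed

\end{document}
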